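# Convergence of Bilevel Coreset Selection: A Short and Self-Contained Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilevel Coreset Selection via Regularization (BCSR), due to Hao, Ji and Liu, learns sampling weights for a replay buffer by projected steps along an approximate hypergradient. Its convergence theorem allows inner loops as short as a single step. The original proof imports two smoothness theorems, estimates perturbed matrix powers, and unrolls coupled error recursions. We give a proof that uses none of these. One Lipschitz bound, for a Lagrangian whose multiplier is held fixed, yields the hypergradient, the descent inequality, and the error estimates for the linear system. The regularizer is concave, so its smoothness is never needed. The theorem then follows from one telescoping sum. The proof covers the whole original parameter range and removes the dependence of the stepsize on the smoothing parameter.

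## 1 Introduction

A model trained on a stream of tasks tends to forget the earlier ones. Rehearsal methods counter this by replaying a small stored subset of the data, called a coreset, whose selection can be posed as a bilevel problem [2]. Hao, Ji and Liu [1] relax this problem to the probability simplex, encourage sparsity with a smoothed top-$K$ regularizer, and solve the result with an algorithm called BCSR. Their main theorem bounds the mean squared projected gradient by $\mathcal O(1/J+1/|\mathcal B|)$ after $J$ iterations with $|\mathcal B|$ Gaussian samples each.

The work in their proof comes from two places. First, the objective is shown to have a Lipschitz gradient. This rests on the analysis of the implicit gradient in [3] and on a Gaussian smoothing estimate from [4]. Second, the errors of the two inner loops must be tracked. This is done by comparing powers of two matrices, balancing several Young inequalities, and unrolling a recursion into a double sum.

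We remove the first part and reduce the second to a few lines. Our contributions are the following.

- We prove the main theorem of [1] from elementary facts. We use neither the implicit function theorem nor a Lipschitz bound on the gradient of the objective or of the regularizer.
- We show that four estimates are consequences of a single Lipschitz bound: the drift of the linear-system solution, the descent inequality, the error of the linear solver, and the bias of the hypergradient.
- We obtain a somewhat stronger statement. One assumption and one stepsize condition of [1] are dropped, and the numerical constants are smaller.

## 2 Related Work

**Bilevel optimization with warm starts** The proof in [1] adapts that of Ji et al. [5], who observed that the two inner errors should be controlled jointly. Potential functions that add these errors to the objective appear in [6, 7], and we use one too. Suonperä and Valkonen [8] and Dizon and Valkonen [9] develop an abstract theory of tracking inequalities for unsquared errors, which takes the regularity of the solution maps as an input. Closest to our treatment of the inner loops is the work of Zhou et al. [10], who use a weighted sum of unsquared errors. They study the deterministic, unconstrained method with one step per loop. Their proof uses a Lipschitz hypergradient, a second moving target for the linear solver, and an unrolled recursion.

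**Adjoint methods** Reading the linear-system variable as a Lagrange multiplier is classical in optimal control [11]. The idea of differentiating the reduced objective without differentiating the state is known from shape optimization [12]. We use a quantitative form of this idea and let the same Lagrangian control the iterates of the algorithm.

**Projected gradient methods** A concave term imposes no stepsize restriction. This is the basic principle of difference-of-convex programming, which Gotoh et al. [13] apply to top-$K$ penalties. Our treatment of the projection is a variant of the comparison between exact and inexact proximal steps in [14, 15].

## 3 Bilevel Formulation for Coreset Selection

Let $\ell_1,\dots,\ell_n:\mathbb R^d\to\mathbb R$ be twice continuously differentiable losses, and let $\Delta^n$ be the probability simplex. Put $\ell=\sum_i\ell_i$ and $g(\theta,w)=\sum_i w_{(i)}\ell_i(\theta)$. The problem of [1] is

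$$
\min_{w\in\Delta^n}\ \phi(w)=F(w)+R(w),\qquad F(w)=\ell(\theta^*(w)),\qquad \theta^*(w)=\arg\min_\theta g(\theta,w). \tag{1}
$$

The regularizer is

$$
R(w)=\mathbb E_z R(w;z),\qquad R(w;z)=-\lambda\sum_{i=1}^K (w+\delta z)_{[i]},\qquad z\sim\mathcal N(0,I_n),
$$

where $\lambda,\delta>0$ and $y_{[i]}$ is the $i$-th largest entry of $y$.

The Euclidean projection satisfies $\mathcal P_{\Delta^n}(y+c\mathbf 1)=\mathcal P_{\Delta^n}(y)$. We may therefore take all derivatives in $w$ along the simplex, that is, project them onto $\mathbf 1^\perp$. This changes neither the iterates nor the stationarity measure below, and it increases no norm or Lipschitz constant.

The assumptions concern $\mathbb R^d\times\Delta^n$ with the norm $\|(\theta,w)\|_+=\|\theta\|+\|w\|$. A map that is Lipschitz jointly, or in each variable separately, is Lipschitz in this norm with the same constant.

**Assumption 1.** *Each $g(\cdot,w)$ is $\mu$-strongly convex.*

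**Assumption 2.** *The maps $\nabla_\theta g$ and $\nabla\ell$ are $L$-Lipschitz, and $\|\nabla\ell(\theta^*(w))\|\le M$ for all $w$.*

**Assumption 3.** *The maps $H:=\nabla^2_\theta g$ and $W:=\nabla_w\nabla_\theta g$ are $\rho$-Lipschitz.*

These are the assumptions of [1] without its Lipschitz condition on $\nabla_w g$ (see Appendix C).

## 4 The Algorithm

BCSR has stepsizes $\alpha,\eta,\beta>0$ and loop lengths $N,Q\ge1$. Starting from any $w_0\in\Delta^n$, $\theta_0^0$ and $v_0^0$, iteration $j$ computes

$$
\theta_j^{k+1}=\theta_j^k-\alpha\nabla_\theta g(\theta_j^k,w_j),\qquad 0\le k<N, \tag{2}
$$

$$
v_j^{k+1}=v_j^k-\eta\big(H(\theta_j^N,w_j)v_j^k-\nabla\ell(\theta_j^N)\big),\qquad 0\le k<Q, \tag{3}
$$

$$
\varphi_j=\frac1{|\mathcal B|}\sum_{z\in\mathcal B_j}\nabla R(w_j;z)-W(\theta_j^N,w_j)v_j^Q,\qquad w_{j+1}=\mathcal P_{\Delta^n}(w_j-\beta\varphi_j). \tag{4}
$$

Here $\mathcal B_j$ is a fresh batch of $|\mathcal B|$ independent standard Gaussian vectors. Both loops are warm started: $\theta_{j+1}^0=\theta_j^N$ and $v_{j+1}^0=v_j^Q$. They track $\theta^*(w_j)$ and $v^*(w_j)$, where

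$$
v^*(w)=H(\theta^*(w),w)^{-1}\nabla\ell(\theta^*(w)).
$$

Stationarity is measured by $G_j=\frac1\beta\big(w_j-\mathcal P_{\Delta^n}(w_j-\beta\nabla\phi(w_j))\big)$.

## 5 Theoretical Analysis

Write

$$
\kappa=\frac L\mu,\qquad A=L+\frac{\rho M}{\mu},\qquad q(t)=\max\{|1-t\mu|,|1-tL|\}.
$$

Thus $q(t)$ is the usual Lipschitz factor of a gradient step of length $t$, and $q(t)=1-t\mu$ for $0<t\le 1/L$. The initial errors are

$$
D_\phi=\phi(w_0)-\min_{\Delta^n}\phi,\qquad e_0=A\|\theta_0^0-\theta^*(w_0)\|+L\|v_0^0-v^*(w_0)\|.
$$

**Theorem 1.** *Let Assumptions 1–3 hold, and suppose that some $\gamma\in(0,1]$ satisfies*

$$
q(\alpha)^N(1+Q\eta L)\le1-\gamma,\qquad q(\eta)^Q\le1-\gamma,\qquad \beta\le\frac{\gamma}{6\kappa^2A}. \tag{5}
$$

*Then, for every $J\ge1$,*

$$
\frac1J\sum_{j=0}^{J-1}\mathbb E\|G_j\|^2\le\frac{2D_\phi}{\beta J}+\frac{\lambda^2K}{|\mathcal B|}+\frac{e_0^2}{\gamma J}.
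$$

The proof is in Appendix A. To recover the statement of [1], recall its constants. Let $\xi>0$ be arbitrary (it is also written $\lambda$ in [1]), and set

$$
\Lambda=L^2+\frac{\rho^2M^2}{\mu^2},\qquad C_Q=Q\eta A+\eta^2Q^2\rho M,\qquad r=\frac{C_Q^2}{A^2},
$$

$$
\omega=\Big(1+\frac1\xi\Big)(1-\alpha\mu)^N\frac{\Lambda}{\mu^2}+\frac{8\kappa^2\Lambda}{\eta\mu}\Big(\frac4{\mu^2}+r(1-\alpha\mu)^N\Big(1+\frac1\xi\Big)\Big).
$$

The analysis in [1] takes for granted, in its equations (13) and (9), that the inner steps contract:

$$
q(\alpha)^{2N}\le(1-\alpha\mu)^N,\qquad q(\eta)\le1-\eta\mu. \tag{6}
$$

This holds whenever $\alpha,\eta\le1/L$. We state it explicitly because the conclusion can fail without it (Appendix C).

**Corollary 1 (Theorem 1 of [1]).** *Let Assumptions 1–3 and (6) hold, and suppose that*

$$
(1+\xi)(1-\alpha\mu)^N\Big(1+\frac{8rL^2}{\eta\mu}\Big)\le1-\eta\mu,\qquad 6\omega\beta^2L^2<\frac{\eta\mu}9. \tag{7}
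$$

*Then, with $D_0=\|\theta_0^0-\theta^*(w_0)\|^2+\|v_0^0-v^*(w_0)\|^2$,*

$$
\frac1J\sum_{j=0}^{J-1}\mathbb E\|G_j\|^2\le\frac{2D_\phi}{\beta J}+\frac{\lambda^2K}{|\mathcal B|}+\frac{6\Lambda D_0}{\eta\mu J}.
$$

The proof in [1], whose variance bound treats the regularization weight as one, gives the constants $16,108,54$ in place of $2,1,6$. It also requires $\beta\le1/(4L_\phi)$ for a smoothness constant $L_\phi\ge\sqrt{Kn}/\delta$, which exceeds $2\times10^4$ in the experiments of [1]. Corollary 1 needs no such condition.

The conditions (5) are easy to meet for all $N,Q\ge1$. If $\alpha\le1/L$ and $\eta\le\alpha\mu/((Q+1)L)$, then

$$
(1-\alpha\mu)(1+Q\eta L)\le1-\alpha\mu+Q\eta L\le1-\eta L,
$$

so the first two conditions hold with $\gamma=\eta\mu$. This includes the setting $N=1$, $Q=3$ of [1, Corollary 1]. Taking $J$ and $|\mathcal B|$ of order $\epsilon^{-2}$ makes the bound at most $\epsilon^2$, with $\mathcal O(\epsilon^{-4})$ Gaussian samples in total.

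## 6 Conclusion

The convergence of BCSR follows from a Lipschitz bound for one Lagrangian, the concavity of the regularizer, and one telescoping sum. Gaussian smoothing serves only to make the gradient of the objective exist, and the amount of smoothing places no restriction on the stepsize.

## A Proof of Theorem 1

Assumptions 1 and 2 give $\mu I\preceq H\preceq LI$, $\|W\|\le L$ and $\|v^*(w)\|\le M/\mu$. We measure pairs $u=(\theta,v)$ in the norm $\|u\|_A=A\|\theta\|+L\|v\|$, and write

$$
u^*(w)=(\theta^*(w),v^*(w)),\qquad u_j=(\theta_j^0,v_j^0),\qquad e_j=\|u_j-u^*(w_j)\|_A.
$$

**The Lagrangian.** Fix $w\in\Delta^n$, and abbreviate $\theta^*=\theta^*(w)$, $v^*=v^*(w)$ and $x=(\theta^*,w)$. Holding $v^*$ constant, define for $y=(\theta,\tilde w)$

$$
\Psi(y)=\ell(\theta)-\langle v^*,\nabla_\theta g(y)\rangle .
$$

Its partial gradients are $\nabla_\theta\Psi(y)=\nabla\ell(\theta)-H(y)v^*$ and $\nabla_w\Psi(y)=-W(y)v^*$. Since $L+\rho\|v^*\|\le A$,

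$$
\nabla_\theta\Psi\text{ and }\nabla_w\Psi\text{ are }A\text{-Lipschitz},\qquad \nabla_\theta\Psi(x)=0. \tag{8}
$$

We apply (8) first at another exact solution and then at the iterates.

**Exact solutions.** Let $w'\in\Delta^n$ and $x'=(\theta^*(w'),w')$. Strong convexity and $\nabla_\theta g(x')=0$ give

$$
\mu\|\theta^*(w')-\theta^*\|\le\|\nabla_\theta g(\theta^*(w'),w)\|\le L\|w'-w\|,
$$

so $\|x'-x\|_+\le2\kappa\|w'-w\|$. Next, $\nabla_\theta\Psi(x')=H(x')(v^*(w')-v^*)$, so (8) gives $\mu\|v^*(w')-v^*\|\le A\|x'-x\|_+$. Together,

$$
\|u^*(w')-u^*(w)\|_A\le(\kappa A+2\kappa^2A)\|w'-w\|\le3\kappa^2A\|w'-w\|. \tag{9}
$$

Because $\nabla_\theta g$ vanishes at $x$ and $x'$, we have $\Psi(x)=F(w)$ and $\Psi(x')=F(w')$. Integrating $\nabla\Psi$ along the segment from $x$ to $x'$ and using (8),

$$
\big|F(w')-F(w)-\langle\nabla_w\Psi(x),w'-w\rangle\big|\le\frac A2\|x'-x\|_+^2\le2\kappa^2A\|w'-w\|^2. \tag{10}
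$$

In particular, $F$ is differentiable on $\Delta^n$ and $\nabla F(w)=\nabla_w\Psi(x)$.

**Inner loops.** Now take $w=w_j$ and $y=(\theta_j^N,w_j)$. The updates (2) and (3) read

$$
\theta_j^{k+1}-\theta^*=(I-\alpha\bar H_k)(\theta_j^k-\theta^*),\qquad v_j^{k+1}-v^*=(I-\eta H(y))(v_j^k-v^*)+\eta\nabla_\theta\Psi(y),
$$

where $\bar H_k$ is the average of $H(\cdot,w_j)$ over the segment $[\theta^*,\theta_j^k]$. The two matrices have norms at most $q(\alpha)$ and $q(\eta)\le1$, and $\|\nabla_\theta\Psi(y)\|\le A\|\theta_j^N-\theta^*\|$ by (8). Hence

$$
\|\theta_j^N-\theta^*\|\le q(\alpha)^N\|\theta_j^0-\theta^*\|,\qquad \|v_j^Q-v^*\|\le q(\eta)^Q\|v_j^0-v^*\|+Q\eta A\|\theta_j^N-\theta^*\|.
$$

Since $u_{j+1}=(\theta_j^N,v_j^Q)$, condition (5) yields

$$
\|u_{j+1}-u^*(w_j)\|_A\le q(\alpha)^N(1+Q\eta L)A\|\theta_j^0-\theta^*\|+q(\eta)^QL\|v_j^0-v^*\|\le(1-\gamma)e_j. \tag{11}
$$

The same norm controls the bias $b_j=-W(y)v_j^Q-\nabla F(w_j)$. Indeed, by (8) and (11),

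$$
\|b_j\|=\big\|\nabla_w\Psi(y)-\nabla_w\Psi(x)-W(y)(v_j^Q-v^*)\big\|\le\|u_{j+1}-u^*(w_j)\|_A\le e_j. \tag{12}
$$

**The regularizer.** The function $R(\cdot\,;z)$ is the minimum of the affine functions $w\mapsto-\lambda\langle\mathbf 1_S,w+\delta z\rangle$ over index sets $S$ of size $K$. It is therefore concave and $\lambda\sqrt K$-Lipschitz. For a given $w$, the entries of $w+\delta z$ are almost surely distinct, and then $R(\cdot\,;z)$ is affine near $w$. By dominated convergence, $R$ is differentiable and $\nabla R(w)=\mathbb E\nabla R(w;z)$.

Let $\varepsilon_j=\varphi_j-\nabla\phi(w_j)$. Given the earlier batches, $\varepsilon_j$ has mean $b_j$ and variance at most $\lambda^2K/|\mathcal B|$. By (12),

$$
\mathbb E\|\varepsilon_j\|^2\le\mathbb E e_j^2+\frac{\lambda^2K}{|\mathcal B|}. \tag{13}
$$

All expectations are finite, since each iterate almost surely takes one of finitely many values.

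**The outer step.** Let $\hat G_j=(w_j-w_{j+1})/\beta$. Then $G_j$ and $\hat G_j$ are the projections of $\nabla\phi(w_j)$ and $\varphi_j$ onto the convex set $(w_j-\Delta^n)/\beta$, which contains $0$. The optimality conditions for these projections give $\langle\nabla\phi(w_j)-G_j,G_j\rangle\ge0$ and $\langle\varphi_j-\hat G_j,\hat G_j-G_j\rangle\ge0$. Adding them and completing the square,

$$
\begin{aligned}
2\langle\nabla\phi(w_j),\hat G_j\rangle&\ge2\|G_j\|^2+2\langle\hat G_j-\varepsilon_j,\hat G_j-G_j\rangle\\
&=\|G_j\|^2+\|\hat G_j\|^2-\|\varepsilon_j\|^2+\|\hat G_j-G_j-\varepsilon_j\|^2.
\end{aligned}
$$

We bound the change in $F$ by (10) and the change in $R$ by concavity. As $4\kappa^2A\beta\le2/3$,

$$
\begin{aligned}
\frac2\beta\big(\phi(w_{j+1})-\phi(w_j)\big)&\le-2\langle\nabla\phi(w_j),\hat G_j\rangle+4\kappa^2A\beta\|\hat G_j\|^2\\
&\le\|\varepsilon_j\|^2-\|G_j\|^2-\tfrac13\|\hat G_j\|^2.
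\end{aligned} \tag{14}
$$

**Summation.** By (9), (11) and $3\kappa^2A\beta\le\gamma/2$, we have $e_{j+1}\le(1-\gamma)e_j+\gamma\cdot\frac12\|\hat G_j\|$. Convexity of the square gives

$$
\frac1\gamma\big(e_{j+1}^2-e_j^2\big)\le-e_j^2+\tfrac14\|\hat G_j\|^2. \tag{15}
$$

Set $V_j=\frac2\beta\big(\phi(w_j)-\min_{\Delta^n}\phi\big)+\frac1\gamma e_j^2\ge0$. Adding (14) and (15) and using (13),

$$
\mathbb E\|G_j\|^2\le\mathbb EV_j-\mathbb EV_{j+1}+\frac{\lambda^2K}{|\mathcal B|}.
$$

Averaging over $j=0,\dots,J-1$ proves the theorem. ∎

## B Proof of Corollary 1

We check (5) with $\gamma=\eta\mu/2$. By (6), $\eta\mu\le1$ and $q(\eta)^Q\le1-\gamma$.

Put $s=Q\eta L$, so that $s\ge\eta\mu$. Since $C_Q\ge Q\eta A$,

$$
1+\frac{8rL^2}{\eta\mu}\ge1+\frac{8s^2}{\eta\mu}\ge(1+s)^2.
$$

Thus (6) and the first inequality in (7) give $q(\alpha)^{2N}(1+s)^2\le1-\eta\mu\le(1-\gamma)^2$.

For the last condition, keep only the term of $\omega$ that contains $4/\mu^2$, and use $\Lambda\ge A^2/2$. This gives $\omega L^2\ge16\kappa^4A^2/(\eta\mu)$. The second inequality in (7) then implies $864\kappa^4A^2\beta^2<(\eta\mu)^2=4\gamma^2$, so $\beta<\gamma/(6\kappa^2A)$.

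Theorem 1 now applies, and Cauchy–Schwarz gives $e_0^2\le(A^2+L^2)D_0\le3\Lambda D_0$. ∎

## C Remarks on the Assumptions

Nothing in this appendix is used in the proofs.

**The omitted Lipschitz condition.** In [1], the map $\nabla_wg=(\ell_1,\dots,\ell_n)$ is also assumed to be Lipschitz. Read on all of $\mathbb R^d$, this conflicts with Assumption 1, which makes each $\ell_i$ strongly convex (take $w$ to be a vertex). Our assumptions have no such conflict. For example, let $\ell_i(\theta)=\log(1+e^{\langle a_i,\theta\rangle})+\frac\mu2\|\theta\|^2$. On the simplex, the quadratic part of $g$ does not depend on $w$, and the logistic terms have bounded derivatives of orders one to three. Hence Assumptions 1–3 hold.

**Condition (6) cannot be omitted.** Take $n=K=2$, $\ell_1=\frac12(\theta-1)^2$ and $\ell_2=\frac12(\theta+1)^2$, and write $t=w_{(1)}-w_{(2)}\in[-1,1]$. Then $R$ is constant on the simplex, $\theta^*(w)=t$, and $\phi=t^2+\text{const}$. Assumptions 1–3 hold with $\mu=1/3$, $L=M=2$ and $\rho=0$.

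The choice $N=Q=1$, $\alpha=3$, $\eta=1$ satisfies (7) for small $\beta$. However, $\theta_j^1=-2\theta_j^0+3t_j$, so $|\theta_j^1|-3\ge2(|\theta_j^0|-3)$, and $|\theta_j^1|\to\infty$ if $\theta_0^0=4$. Since $\varphi_j=2\theta_j^1(1,-1)$, the point $w_j$ is a vertex for all large $j$. Neither vertex is stationary, so the average of $\|G_j\|^2$ tends to a positive constant that does not depend on $|\mathcal B|$.
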